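# Approximating Collective Schedules with Arbitrary Precedence Constraints: from Scheduling to Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collective schedules problem, voters say when they would like $n$ shared unit tasks to be executed, and we look for a schedule of minimum total dissatisfaction. We study the approximability of this problem under an arbitrary precedence graph. When voters give an interval for each task, we obtain a randomized $O(n^{1/3}\log^{10}n)$-approximation for both the binary and the distance criterion, and we show that a ratio of $2^{\log^{1-\varepsilon}n}$ is NP-hard to achieve. When voters only give due dates, the ratio drops to $O(n^{1/4+\varepsilon})$. This exponent is optimal under the Hypergraph Dense vs Random conjecture. Up to polylogarithmic factors, both algorithms extend to one machine scheduling with arbitrary lengths and nondecreasing costs, with preemption if there are release dates.

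The picture changes when the constraints are those on which all the voters agree. Minimizing the number of late tasks is then NP-hard, which answers a question of Durand and Pascual, but a greedy rule is $O(\log^2 n)$-approximate. Under the same conjecture, no polynomial time rule is $o(\log n)$-approximate.

---

A group of $v$ voters shares $n$ tasks of unit length, to be executed one after the other. In the model of Durand and Pascual [11], each voter gives either a preferred schedule (*Order Preferences*) or a preferred interval for each task (*Interval Preferences*). A task placed outside the interval of a voter is penalized by 1 (*Binary Criterion*), or by its distance to the interval (*Distance Criterion*). As long as the tasks are independent, minimizing the total penalty is an assignment problem.

**Precedence constraints.** Two settings are considered in [11]. When a precedence graph is *imposed*, both criteria are shown to be NP-hard, and approximation algorithms are asked for. When the constraints are *inferred* from unanimous voters, total deviation and total tardiness remain polynomial, and the complexity of minimizing the number of late tasks is left open. We address both questions, with no restriction on the graph. The imposed setting contains classical problems such as $1|prec,p_j=1|\Sigma T_j$ and $1|prec,p_j=1|\Sigma U_j$, so our results also concern scheduling without voters.

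**Related work.** Collective schedules were introduced by Pascual, Rzadca and Skowron [17] and studied further in [9, 10, 11]. For a single preferred schedule and the total deviation criterion, a constant ratio under precedence constraints is given in [3].

With unit tasks and precedence constraints, minimizing the number of late tasks [13] or the total tardiness [16] is NP-hard, by reductions from Clique. When the graph consists of chains, the weighted number of late tasks has an approximation ratio logarithmic in the number of distinct due dates [12]. For independent tasks, Bansal and Pruhs [1] approximate any sum of nondecreasing costs by viewing the choice of deadlines as a covering problem. We start from this view.

The closest work is that of Kulkarni and Li [15], on nondecreasing costs with release dates and an arbitrary precedence graph. They obtain a constant ratio when the machines are given a constant factor of extra speed. Without extra speed, they exclude a ratio of $n^{1/(\log\log n)^c}$ on one machine, for some constant $c$. This lower bound assumes the Exponential Time Hypothesis and comes from Densest $k$-Subgraph. To our knowledge, no ratio sublinear in $n$ was known for general costs and graphs without extra speed.

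**Our results and map of the paper.**

- Section 1 gives the definitions, states the known results that we use, and reformulates the problem as a choice of time windows.
- Section 2 deals with inferred constraints. A greedy rule is $O(\log^2 n)$-approximate whenever the preferences agree with the precedence graph (Proposition 1). Minimizing the number of late tasks is strongly NP-hard (Proposition 2). Under the Hypergraph Dense vs Random conjecture, a logarithmic ratio is unavoidable (Proposition 3).
- Section 3 deals with imposed constraints. Our main result reduces the problem to Red-Blue Set Cover with only $n$ sets, and to Minimum $k$-Union when there are only due dates, at a polylogarithmic loss (Proposition 4). This gives randomized algorithms with exponents $1/3$ and $1/4+\varepsilon$, also for tasks of arbitrary lengths (Corollaries 1 and 2). Conversely, Red-Blue Set Cover reduces to our problem (Proposition 5). Under the conjecture, the exponent $1/4$ is optimal for due dates, and counting late tasks requires a polynomial ratio even with one preferred schedule (Proposition 6).
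- Section 4 lists the gaps that remain.

## 1 Preliminaries

### 1.1 Definitions and notations

We write $[T]=\{1,\dots,T\}$. A schedule $S$ gives distinct completion times $C_j(S)\in[n]$ to the $n$ tasks. The precedence constraints form a partial order $\preceq$. A schedule is *feasible* if $j\prec s$ implies $C_j(S)<C_s(S)$. The *successors* of $j$ are the tasks $s\succeq j$, including $j$ itself.

**Criteria.** Voter $i$ gives integers $r_j(\mathcal V_i)<d_j(\mathcal V_i)$ for each task $j$, and wishes that $r_j(\mathcal V_i)<C_j(S)\le d_j(\mathcal V_i)$. As in [11], the wishes of each voter must be satisfiable by some schedule, feasible or not. The voters *only give due dates* if all the $r_j(\mathcal V_i)$ are 0.

Both criteria have the form $\sum_j \big(e_j(C_j(S))+\ell_j(C_j(S))\big)$, where $e_j\ge 0$ is nonincreasing and $\ell_j\ge 0$ is nondecreasing. For the Binary Criterion,
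$$e_j(t)=|\{i: t\le r_j(\mathcal V_i)\}|,\qquad \ell_j(t)=|\{i: t> d_j(\mathcal V_i)\}|.$$
For the Distance Criterion,
$$e_j(t)=\sum_i\max(0,r_j(\mathcal V_i)+1-t),\qquad \ell_j(t)=\sum_i\max(0,t-d_j(\mathcal V_i)).$$

With Order Preferences, $\mathcal V_i$ is a schedule. The number of late tasks, $\Sigma U$, is the Binary Criterion with $r_j(\mathcal V_i)=0$ and $d_j(\mathcal V_i)=C_j(\mathcal V_i)$. In problem $\Sigma U$-GRAPH, the order $\preceq$ is arbitrary. In problem $\Sigma U$-INFERRED, $j\prec s$ holds exactly when all the voters schedule $j$ before $s$.

More generally, the preferences *agree with the graph* if $j\preceq s$ implies $r_j(\mathcal V_i)\le r_s(\mathcal V_i)$ and $d_j(\mathcal V_i)\le d_s(\mathcal V_i)$ for all $i$. In this case,
$$j\preceq s\ \Longrightarrow\ e_j(t)\le e_s(t)\ \text{ and }\ \ell_j(t)\ge \ell_s(t)\quad\text{for all } t. \tag{1}$$

All our algorithms run in polynomial time. A randomized algorithm has to achieve its ratio with probability at least $1/2$, which can be amplified by repetition.

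### 1.2 Two covering problems

In *Minimum $k$-Union*, we choose $k$ sets among $m$ given sets so as to minimize the size of their union. This problem has an $O(m^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$ [5, Theorem 1.6].

In *Red-Blue Set Cover*, we are given $m$ sets over $N$ red and $g$ blue elements. We choose sets which cover all the blue elements and as few red elements as possible. This problem has an $O(m^{1/3}\log^{4/3}N\log g)$-approximation [6, Theorem 1.3]. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$, even if each set has one blue and two red elements ([4, 8], see [6, Section 1.1]).

Propositions 3 and 6, and no other result, assume the following case of the Hypergraph Dense vs Random conjecture [5, Conjecture 1.5 with $\alpha=1$]. We understand it to cover randomized algorithms.

**Conjecture DvR.** *Fix $r\ge3$ and $0<\beta<1$, and let $q=\lfloor\sqrt N\rfloor$. No polynomial time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $N$ vertices:*

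- *a random one, in which each edge is present independently with probability $N^{2-r}$;*
- *an adversarial one, in which some $q$ vertices induce a subhypergraph of average degree at least $q^\beta$.*

In a hypergraph with $m$ edges, let $m(Y)$ be the number of edges contained in the vertex set $Y$.

**Lemma 1.** *Assume Conjecture DvR. Fix $0<\eta\le 1/10$, and let $r=\lceil3/\eta\rceil$, $q=\lfloor\sqrt N\rfloor$ and $k=\lfloor N^{1-2\eta}\rfloor$. For $r$-uniform hypergraphs with $N$ vertices and $m$ edges, where $k\le m\le N^2$, no polynomial time algorithm distinguishes between two cases:*

- *dense: $m(Y)\ge k$ for some set $Y$ of $q$ vertices;*
- *sparse: $m(Y)\le|Y|$ for every set $Y$ of at most $k$ vertices.*

*Proof.* Take $\beta=1-2\eta$. For large $N$, an adversarial hypergraph is dense, since $q^{1+\beta}/r\ge k$. A random one has between $k$ and $N^2$ edges with high probability, so any other input can be declared adversarial.

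A set of $s\le k$ vertices contains at most $s^r$ potential edges, and $s^rN^{2-r}\le N^{-4}$. The random hypergraph thus fails to be sparse with probability at most $\sum_{s\ge1}N^sN^{-4(s+1)}=o(1)$. ∎

### 1.3 From schedules to windows

**The window problem.** An instance consists of:

- $n$ tasks ordered by $\preceq$, with positive integer lengths $p_j$ of sum $P$;
- nonincreasing functions $e_j$ and nondecreasing functions $\ell_j$, from $[T]$ to $\mathbb N\cup\{\infty\}$;
- a capacity $\kappa(a,b)\in\mathbb N$ for each pair $a,b\in\{0,\dots,T+1\}$.

*Windows* are two vectors $x,y\in[T]^n$ such that $j\preceq s$ implies $x_j\le x_s$ and $y_j\le y_s$. We do not require $x_j\le y_j$. Their cost is $\sum_j(e_j(x_j)+\ell_j(y_j))$.

The pair $(a,b)$ *traps* task $j$ if $a<x_j$ and $y_j<b$. Its *excess* is
$$\delta(a,b)=\max\Big(0,\ \sum_{j\text{ trapped by }(a,b)}p_j-\kappa(a,b)\Big).$$
Let $\Phi=\sum_{a,b}\delta(a,b)$. The windows are *valid* if $\Phi=0$. The aim is to find valid windows of minimum cost. We denote this cost by $OPT$ and assume that it is finite. We set $\lambda=\lceil\log_2(T+P+2)\rceil$, so that $\Phi<2^{3\lambda}$.

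**Lemma 2.** *Let $T=n$, $p_j=1$ and $\kappa(a,b)=\max(0,b-a-1)$. A feasible schedule gives valid windows of the same cost. Valid windows give, in polynomial time, a feasible schedule of no larger cost.*

*Proof.* For a feasible schedule $S$, take $x_j=y_j=C_j(S)$.

Now let $x,y$ be valid. The pair $(x_j-1,y_j+1)$ traps $j$, so its capacity is positive and $x_j\le y_j$. No interval contains more windows $[x_j,y_j]$ than slots. This is Hall's condition for intervals, so a matching gives a schedule with $x_j\le C_j\le y_j$ for all $j$.

If $j\prec s$ and $C_s<C_j$, then $x_j\le x_s\le C_s<C_j\le y_j\le y_s$. We can thus swap $j$ and $s$ without leaving their windows. With the tasks numbered in a topological order, each swap increases $\sum_j jC_j\le n^3$. We end with a feasible schedule, in which $e_j(C_j)\le e_j(x_j)$ and $\ell_j(C_j)\le\ell_j(y_j)$. ∎

**Widening the windows.** Our algorithms start from $x_j=T$ and $y_j=1$, which costs at most $OPT$. They then use two operations:

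- *pushing $j$ to $t$* replaces $y_s$ by $\max(y_s,t)$ for all $s\succeq j$;
- *pulling $j$ to $t$* replaces $x_s$ by $\min(x_s,t)$ for all $s\preceq j$.

Both turn windows into windows, and neither increases any excess. The *gain* of an update is the decrease of $\Phi$. Its *price* is the sum of the new values $\ell_s(y_s)$, or $e_s(x_s)$, over the endpoints that it changes. The final cost is at most $OPT$ plus the sum of the prices.

Fix an optimal solution $(x^*,y^*)$. Among the tasks currently trapped by $(a,b)$, let $\mathrm{Late}(a,b)$ be those with $y_j^*\ge b$, and let $\mathrm{Early}(a,b)$ be those with $x_j^*\le a$. The others are also trapped in the optimal solution. Writing $p(\cdot)$ for the total length, we get $p(\mathrm{Late}(a,b))+p(\mathrm{Early}(a,b))\ge\delta(a,b)$. Hence
$$\sum_{a,b}\min\big(\delta(a,b),\,p(\mathrm{Late}(a,b))\big)\ \ge\ \Phi/2, \tag{2}$$
or the same inequality holds with $\mathrm{Early}$. Reversing both time and $\preceq$ exchanges these two cases, exchanges pushes and pulls, and preserves (1). Our algorithms try both directions, so we may assume (2) when analyzing a step.

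## 2 Inferred precedence constraints

For total tardiness, inferred constraints do not change the optimal cost [11]. For $\Sigma U$, the unconstrained optimum can be far too small to serve as a lower bound.

**Example 1.** Let $n$ be even, and let two voters prefer $(1,2,3,4,\dots,n)$ and $(2,1,4,3,\dots,n,n-1)$. Each pair of tasks must precede the next one, and every feasible schedule costs $n/2$. Without the constraints, moving tasks 1 and 2 to the end gives a cost of at most 4.

### 2.1 An analysis of the greedy rule

The *greedy rule* works on the instance of Lemma 2. While $\Phi>0$, it applies the push or pull of positive gain which minimizes the ratio of price to gain. It then turns the windows into a schedule.

**Proposition 1.** *If the preferences agree with the graph, the greedy rule is a deterministic $O(\log^2n)$-approximation for the Binary and the Distance Criterion. This holds in particular for $\Sigma U$-INFERRED.*

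Pushing a task may drag many successors along. By (1), each of them costs no more than the task itself, and they also help to reduce the excess. The next lemma balances these two effects.

**Lemma 3.** *If $\Phi>0$, some push or pull of positive gain has a ratio of price to gain at most $4\lambda\,OPT/\Phi$.*

*Proof.* Take $x^*_j=y^*_j=C_j(S^*)$ for an optimal schedule $S^*$, and assume (2). For each pair $(a,b)$, consider the $\min(\delta(a,b),|\mathrm{Late}(a,b)|)$ tasks of $\mathrm{Late}(a,b)$ which come last in $S^*$. For each such task $j$, *mark* the triple $(j,a,b)$. At least $\Phi/2$ triples are marked.

Let $z_j(b)$ be the number of tasks $s\succeq j$ with $y_s<b$. Suppose that $(j,a,b)$ is marked, and let $s$ be such a task. It is trapped by $(a,b)$, since $x_s\ge x_j>a$. As $C_s(S^*)\ge C_j(S^*)\ge b$, it belongs to $\mathrm{Late}(a,b)$, and $(s,a,b)$ is marked too. Therefore
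$$1\le z_j(b)\le\delta(a,b).$$

Put the marked triple $(j,a,b)$ in class $(j,i)$ if $2^i\le z_j(b)<2^{i+1}$. Consider a class $(j,i)$ with $\mu\ge1$ triples. Let $t$ be the largest value of $b$ in this class, so that $t\le C_j(S^*)$, and push $j$ to $t$.

For each triple of the class, $z_j(b)$ tasks stop being trapped by $(a,b)$. The gain is thus at least $2^i\mu$. The push changes $z_j(t)<2^{i+1}$ endpoints, so by (1) its price is at most $2^{i+1}\ell_j(C_j(S^*))$. Its ratio is at most $2\ell_j(C_j(S^*))/\mu$.

Each task has at most $\lambda$ classes. Over all the classes, the numerators of these bounds sum to at most $2\lambda\,OPT$, and the denominators sum to at least $\Phi/2$. One class therefore gives the claimed ratio. ∎

*Proof of Proposition 1.* There are $2n^2$ possible operations at each step, and $\Phi=O(n^3)$, so the rule is polynomial. As for greedy set cover [7], the sum of $\text{gain}/\Phi$ over all the steps is at most $1+\ln 2^{3\lambda}$. By Lemma 3, the prices sum to $O(\lambda^2)\,OPT$. We conclude with Lemma 2. ∎

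### 2.2 Complexity of $\Sigma U$-INFERRED

**Proposition 2.** *Problem $\Sigma U$-INFERRED is strongly NP-hard.*

**Proposition 3.** *Under Conjecture DvR, there is a constant $c>0$ such that $\Sigma U$-INFERRED has no $(c\log n)$-approximation.*

Both proofs use the same construction. We start from a partially ordered set $X$ of $\nu$ tasks, split into layers $X_1,\dots,X_L$, where no task precedes a task of an earlier layer. Let $X_{\le i}=X_1\cup\dots\cup X_i$. We are also given positive integer demands $K_1,\dots,K_L$ such that, with $K_0=0$, for all $i$:

- (i) $K_i\le K_{i-1}+|X_i|$;
- (ii) each task has at most $K_i$ successors in $X_{\le i}$.

A *plan* is a sequence of sets $A_i\subseteq X_{\le i}$ with $|A_i|\ge K_i$, where $A_i$ contains all the successors in $X_{\le i}$ of its tasks. Its *size* is $|A_1\cup\dots\cup A_L|$. Let $\mu\le\nu$ be the minimum size of a plan. A plan is *stationary* if $A_i=A_L\cap X_{\le i}$ for all $i$.

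Let $R=\nu(L+\nu)+1$ and $M=R\nu+\nu$. We add $L$ *walls* $W_1,\dots,W_L$, each of which is a sequence of $M$ new tasks. The voters are as follows, and tasks that are moved always keep their relative order.

- There are $R$ voters with the schedule $\mathcal V_0=(X_1,W_1,X_2,W_2,\dots,X_L,W_L)$, each layer being in a topological order.
- For each $i\in[L]$, one voter $\mathcal V_i$ starts from $\mathcal V_0$ and moves the last $K_i$ tasks of $X_{\le i}$ just after $W_i$.
- For each $j\in X$, one voter $\mathcal V'_j$ starts from $\mathcal V_0$ and moves the successors of $j$ in $X$ to the end.

All the voters respect the order of $X$, and they all list the wall tasks in the same order. These relations are thus among the inferred constraints.

**Lemma 4.** *In this instance of $\Sigma U$-INFERRED, every feasible schedule costs at least $R\mu$. If there is a stationary plan of size $\mu'$, some feasible schedule costs less than $R(\mu'+1)$.*

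*Proof.* Let $S$ be feasible. We may assume that it costs less than $R\nu$. For each $i$, one of the last $R\nu$ tasks of $W_i$, say $w$, is then on time for $\mathcal V_i$. This means that $C_w(S)\le C_w(\mathcal V_0)-K_i$.

Let $A_i$ be the set of tasks of $X_{\le i}$ which follow $w$ in $S$. The wall tasks that are before $w$ in $\mathcal V_0$ remain before it, so $C_w(S)\ge C_w(\mathcal V_0)-|A_i|$. Hence $|A_i|\ge K_i$. Since $S$ is feasible, the sets $A_i$ form a plan.

Moreover, $C_w(S)>(i-1)M+\nu$, whereas $\mathcal V_0$ completes $X_{\le i}$ by time $(i-1)M+\nu$. Every task of every $A_i$ is thus late for $R$ voters, and $S$ costs at least $R\mu$.

Now take a stationary plan of size $\mu'=|A_L|$, and obtain $S$ from $\mathcal V_0$ by moving $A_L$ to the end. If $j$ is before $s$ in $\mathcal V_0$ and after it in $S$, then $j\in A_L$ and $s\notin A_L$. So $s$ is not a successor of $j$ in $X$, and $\mathcal V'_j$ schedules $s$ before $j$. No inferred constraint is violated.

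Compared with $\mathcal V_0$, schedule $S$ advances $W_i$ by at least $K_i$. No voter advances it by more. For $\mathcal V'_j$, this is (ii). Voter $\mathcal V_{i'}$ does not advance $W_i$ if $i'<i$. Otherwise, it advances $W_i$ by $\max(0,K_{i'}-|X_{i+1}|-\dots-|X_{i'}|)$, which is at most $K_i$ by (i).

No wall task is therefore late for any voter. For $\mathcal V_0$, only tasks of $A_L$ can be late. The cost of $S$ is at most $R\mu'+\nu(L+\nu)<R(\mu'+1)$. ∎

*Proof of Proposition 2.* As in [13], we reduce from Clique and let each edge precede its endpoints. Consider a graph $(V,E)$ and an integer $k$, with $2\le k\le|V|$ and $\binom k2\le|E|$. Take $X_1=E$, $X_2=V$, $K_1=\binom k2$ and $K_2=\binom k2+k$. Conditions (i) and (ii) hold.

A clique of $k$ vertices, with its edges, gives a stationary plan of size $K_2$. Conversely, in a plan of size at most $K_2$, we have $|A_2|=K_2$ and $A_1\subseteq A_2$. Then $A_2$ contains at least $\binom k2$ edges, all their endpoints, and at most $k$ vertices. These vertices form a clique of size $k$.

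By Lemma 4, such a clique exists if and only if the optimal cost is less than $R(K_2+1)$. The numbers of tasks and voters are polynomial. ∎

*Proof of Proposition 3.* Take a hypergraph as in Lemma 1, with $\eta=1/10$ and $N$ large enough that $r\le q$. Let $L=\lfloor(k-1)/q\rfloor$ and $K_i=k$ for all $i\in[L]$. Each vertex $u$ gives a chain $u_1\prec\dots\prec u_L$, with $u_i\in X_i$. Each edge gives a task of $X_1$, which precedes $u_1$ for each of its vertices $u$. Condition (i) holds since $k\le m$, and (ii) holds since $1+rL\le k$.

In the dense case, $k$ edges and the chains of $q$ vertices form a stationary plan of size $k+qL<2k$. The optimal cost is less than $2kR$.

In the sparse case, take any plan and let $Y_i=\{u:u_i\in A_i\}$. Each task of $A_i$ is a copy of a vertex of $Y_i$ or an edge contained in $Y_i$. So $k\le i|Y_i|+m(Y_i)$, and sparsity gives $|Y_i|\ge k/(i+1)$. Since the layers are disjoint,
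$$\mu\ge\sum_{i=1}^L\frac{k}{i+1}=\Omega(k\log N).$$
The optimal costs in the two cases differ by a factor $\Omega(\log N)$, and $n$ is polynomial in $N$. ∎

## 3 Imposed precedence graph

### 3.1 Approximation algorithms

Without (1), many cheap tasks may share a few expensive successors, and tasks have to be pushed in groups.

**Proposition 4.** *Suppose that Red-Blue Set Cover has a $\rho$-approximation on instances with at most $n$ sets, $n$ blue elements and $n^2$ red elements. Then the window problem has a randomized $O(\rho\lambda^7)$-approximation. If all the functions $e_j$ are zero, the same holds when $\rho$ is a ratio for Minimum $k$-Union with at most $n$ sets and $n^2$ elements.*

Using one set for each task and each date would give $nT$ sets. We will show that, in each round of the algorithm, a single date per task is enough.

**Scaling the costs.** We try all the possibilities for $B$, the largest of the values $e_j(x^*_j)$ and $\ell_j(y^*_j)$. We replace each cost larger than $B$ by $\infty$. If $B>0$, we replace each remaining cost $c$ by $\lceil nc/B\rceil$. The new optimum is then at most $(n/B)\,OPT+2n\le 3(n/B)\,OPT$. Losing a factor 3, we may thus assume that all the finite costs are integers in $[0,n]$.

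**Cells.** A *dyadic interval* is a set of integers $I=[cu,(c+1)u)$, where $u\in\{2,4,\dots,2^\lambda\}$ and $c\in\mathbb N$. Its left and right halves are $I^-$ and $I^+$. Two integers $0\le a<a'<2^\lambda$ lie in the two halves of exactly one dyadic interval.

A *configuration* consists of five powers of two:

- two interval lengths $u$ and $u'$;
- a task length $\sigma<2^\lambda$;
- a number of tasks $k<2^\lambda$;
- a target $\Gamma<2^{3\lambda}$.

There are $3\lambda^5$ configurations. In a given configuration, a *cell* is a pair $Q=(I,I')$ of dyadic intervals of lengths $u$ and $u'$. The *tasks of $Q$* are those with $x_j\in I^+$, $y_j\in I'^-$ and $\sigma\le p_j<2\sigma$. The *pairs of $Q$* are the pairs $(a,b)$ with $a\in I^-$ and $b\in I'^+$. Each pair of $Q$ traps each task of $Q$. Distinct cells of a configuration share no task and no pair. We define
$$\gamma_Q(t)=\sum_{(a,b)\text{ pair of }Q,\ b\le t}\min(\delta(a,b),k\sigma).$$

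The *date* $t_Q$ of the cell is the smallest $t\in[T]$ such that $\gamma_Q(t)\ge\Gamma$. If it exists, it belongs to $I'^+$. The algorithm only uses cells which have a date. Within a configuration, *pushing a task* means pushing it to the date of its cell.

**Lemma 5.** *In any configuration, pushing $g$ tasks, at most $k$ of them from each cell, has gain at least $g\Gamma/k$.*

*Proof.* Suppose that $k'\le k$ tasks of $Q$ are pushed. For each pair $(a,b)$ of $Q$ with $b\le t_Q$, these tasks stop being trapped. The excess of this pair decreases by at least
$$\min(\delta(a,b),k'\sigma)\ge\frac{k'}{k}\min(\delta(a,b),k\sigma).$$
The pairs of $Q$ thus contribute at least $k'\Gamma/k$ to the gain. We sum over the cells. ∎

**Lemma 6.** *Assume $\Phi>0$ and (2). Some configuration has $h\ge1$ cells with dates such that $h\Gamma\ge\Phi/(48\lambda^5)$, and such that each of these cells $Q$ has at least $k$ tasks with $y^*_j\ge t_Q$.*

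*Proof.* Let $n_Q(t)$ be the number of tasks of $Q$ with $y_j^*\ge t$. A task $j\in\mathrm{Late}(a,b)$ satisfies $a<x_j$ and $y_j<b$. For exactly one choice of $(u,u',\sigma)$, it is therefore a task of a cell having $(a,b)$ as a pair. Hence
$$p(\mathrm{Late}(a,b))\le\sum_{u,u',\sigma}2\sigma\,n_Q(b),$$
where $Q$ is the cell having $(a,b)$ as a pair, and the term is zero if there is no such cell.

Suppose that $n_Q(b)\ge1$, and let $k$ be the largest power of two not exceeding it. Then
$$\min(\delta(a,b),2\sigma n_Q(b))\le4\min(\delta(a,b),k\sigma).$$
We also have $b\le t^*_{Q,k}$, where $t^*_{Q,k}$ is the largest $t\in[T]$ such that $n_Q(t)\ge k$. The function $z\mapsto\min(\delta(a,b),z)$ is subadditive, so (2) gives
$$\frac\Phi2\le4\sum_{u,u',\sigma,k}\ \sum_{Q}\gamma_Q(t^*_{Q,k}),$$
where $Q$ ranges over the cells with at least $k$ tasks.

Each positive term is an integer smaller than $2^{3\lambda}$, so it lies in $[\Gamma,2\Gamma)$ for one target $\Gamma$. This assigns each positive term to a configuration. For some configuration, the terms assigned to it sum to at least $\Phi/(24\lambda^5)$. If there are $h$ such terms, then $h\Gamma\ge\Phi/(48\lambda^5)$. Each corresponding cell has $t_Q\le t^*_{Q,k}$, and so $n_Q(t_Q)\ge k$. ∎

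We can now prove Proposition 4.

*Proof of Proposition 4.* The algorithm works in rounds. In each round it builds candidate updates, as described below, for both directions, every configuration and every $h$ with $1\le hk\le n$. Among the candidates of gain at least $\Phi/(768\lambda^6)$, it applies one of minimum price. If there is none, the run is abandoned. Since $\Phi$ is an integer smaller than $2^{3\lambda}$, there are $O(\lambda^7)$ rounds. It suffices to show that each round has such a candidate of price at most $\rho\,OPT$.

For a task $j$ of a cell $Q$, define
$$F_j=\{(s,i):\ s\succeq j,\ \ y_s<t_Q,\ \ 1\le i\le\ell_s(t_Q)\}.$$
We discard $j$ if one of these values $\ell_s(t_Q)$ is infinite. Otherwise, $F_j\subseteq[n]\times[n]$. The price of pushing a set of tasks is the size of the union of their sets $F_j$. Indeed, each endpoint $y_s$ that changes is moved to the largest date required of it, and $\ell_s$ is nondecreasing.

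Consider the configuration and the value $h$ given by Lemma 6. In each of the $h$ cells, choose $k$ tasks with $y_j^*\ge t_Q$, and call them *good*. If $j$ is good and $s\succeq j$, then $y_s^*\ge t_Q$, so $\ell_s(t_Q)\le\ell_s(y^*_s)$. No good task is discarded, and
$$\Big|\bigcup_{j\text{ good}}F_j\Big|\le\sum_s\ell_s(y^*_s)\le OPT. \tag{3}$$

*The general case.* We use random blue elements, as in [6, Section 5], with an additional step which limits the number of tasks per cell. Let $g=\max(1,\lfloor hk/(8\lambda)\rfloor)$, so that $g\ge hk/(16\lambda)$. Each task draws a label in $[k]$. Each couple (cell, label) then draws a blue element in $[g]$. All these choices are uniform and independent. The set of task $j$ consists of the red elements $F_j$ and of the blue element of its couple.

In each of the $h$ cells, a given label is missed by the good tasks with probability $(1-1/k)^k<0.37$. By Markov's inequality, with probability at least $1/4$, the good tasks use at least $hk/2$ distinct couples. Condition on this event. If $g=1$, the good tasks cover the blue element. Otherwise, they miss some blue element with probability at most
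$$g\exp\big(-hk/(2g)\big)\le n\exp(-4\lambda)<1/2.$$
By (3), with probability at least $1/8$, the instance has a cover with at most $OPT$ red elements.

If the instance has a cover, we run the $\rho$-approximation and keep one set for each blue element. The candidate pushes the $g$ corresponding tasks. They have distinct couples, so each cell contains at most $k$ of them. By Lemmas 5 and 6, the gain is at least
$$\frac{g\Gamma}{k}\ge\frac{h\Gamma}{16\lambda}\ge\frac{\Phi}{768\lambda^6}.$$
The price is at most $\rho\,OPT$ with constant probability. With $O(\lambda)$ independent trials for each choice of parameters, all the rounds succeed with probability at least $1/2$.

*The case $e_j=0$.* We start from $x_j=1$, at no additional cost, and we never pull. The sets $\mathrm{Early}(a,b)$ are then empty, so (2) always holds. In a configuration, all the cells with tasks have the same interval $I$, so their intervals $I'$ are disjoint.

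If $j$ is a task of $Q=(I,I')$ and $(s,i)\in F_j$, then $y_j\le y_s<t_Q$, and so $y_s\in I'$. Sets $F_j$ from different cells are therefore disjoint.

In each cell with at least $k$ remaining tasks, we run the $\rho$-approximation for Minimum $k$-Union on the sets $F_j$, with repetitions if it is randomized. The candidate pushes the chosen tasks in the $h$ cells where the union is smallest. By (3) and disjointness, the optima of the $h$ cells of Lemma 6 sum to at most $OPT$. The price is thus at most $\rho\,OPT$. By Lemma 5, the gain is at least $h\Gamma$. ∎

Lemma 2 and the algorithms recalled in Section 1.2 give the following corollary.

**Corollary 1.** *With an arbitrary imposed precedence graph, the Binary and the Distance Criterion have a randomized $O(n^{1/3}\log^{10}n)$-approximation. If the voters only give due dates, as in $\Sigma U$-GRAPH, they have a randomized $O(n^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.*

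Since costs may be infinite, the first bound also holds with imposed release dates and deadlines, provided that they can be met.

### 3.2 Tasks of arbitrary lengths

The window problem also covers weighted tardiness, weighted flow time, and the other costs considered in [1, 15].

**Corollary 2.** *Consider one machine, $n$ tasks with positive integer lengths of sum $P$, an arbitrary precedence graph, and nondecreasing costs $f_j:\mathbb N\to\mathbb N$ computable in polynomial time. Up to a factor polylogarithmic in $P$ and in the input size, the minimization of $\sum_jf_j(C_j)$ has a randomized approximation of ratio:*

- *$n^{1/3}$, with integer release dates and preemption;*
- *$n^{1/4+\varepsilon}$ for every fixed $\varepsilon>0$, without release dates, with or without preemption.*

*Proof.* As in [2], raise each release date to the largest release date among the task and its predecessors. Some optimal schedule ends by $H$, the largest release date plus $P$. Let $0=\theta_1<\dots<\theta_T=H$ consist of 0, the release dates, and the following dates: for each $j$ and each $c\in\{0,1,2,4,\dots\}$, the last integer $t\le H$ such that $f_j(t)\le c$, if there is one. There are polynomially many such dates, and binary search finds them.

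Let $e_j(i)=\infty$ if $\theta_i$ is before the release date of $j$, and $e_j(i)=0$ otherwise. Let $\ell_j(i)=f_j(\theta_i)$. Let $\kappa(a,b)=\max(0,\theta_{b-1}-\theta_{a+1})$ for $a<T$ and $b>1$. The other pairs trap no task.

Given an optimal schedule, let $\theta_{x_j}$ be the release date of $j$, and let $\theta_{y_j}$ be the first of these dates which is at least $C_j$. These windows are valid, and $f_j(\theta_{y_j})\le2f_j(C_j)$.

Conversely, take valid windows of finite cost. Make $j$ available at $\theta_{x_j}$, with deadline $\theta_{y_j}$. The tasks whose windows lie in a time interval have total length at most the length of this interval. By Horn's theorem [14], always running an available task of earliest deadline meets all the deadlines.

We break ties by a topological order. A task is then available no later than its strict successors, and has priority over them, so the precedence constraints hold. Without release dates, all the $e_j$ are zero, our algorithm keeps $x_j=1$, and no preemption occurs. We conclude with Proposition 4. ∎

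### 3.3 Lower bounds

We first show that Red-Blue Set Cover cannot be avoided.

**Proposition 5.** *With Interval Preferences and an imposed precedence graph, a $\rho$-approximation for the Binary or the Distance Criterion gives a $2\rho$-approximation for Red-Blue Set Cover, through a reduction of polynomial size. For every fixed $\varepsilon>0$, both criteria are NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.*

*Proof.* By making one copy of each set for each of its blue elements, we may assume that every set has exactly one blue element. Let there be $m$ sets, $N\ge 1$ red elements and $g$ blue elements. Let $m_c\ge1$ be the number of sets containing the blue element $c$. Let $M=N+1$ and $\Lambda=mM+2N$. We create $n=2\Lambda$ tasks:

- one *red* task for each red element;
- $M$ *copies* of each set, each of which precedes the red tasks of this set;
- $\Lambda$ *rigid* tasks and $N$ *free* tasks.

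We divide the $n$ slots into consecutive blocks
$$L_g,\ \dots,\ L_1,\ X,\ Y,\ R_1,\ \dots,\ R_g,\ Z,$$
with $|L_c|=(m_c-1)M$, $|R_c|=M$, $|X|=|Z|=N$ and $|Y|=\Lambda$. Let $I_c$ be the interval formed by the blocks from $L_c$ to $R_c$.

There are $Nn$ identical voters who want the rigid tasks in $Y$, and the copies of the sets containing $c$ in $I_c$. One more voter wants the red tasks completed by the end of $X$. All the other intervals are $[0,n]$.

Take a cover with $q$ red elements, and keep one set for each $c$. Put the copies of this set in $R_c$, and the copies of the other sets containing $c$ in $L_c$. Put the $q$ covered red tasks in $Z$, the other red tasks in $X$, and the rigid tasks in $Y$. The free tasks fill the remaining slots. This schedule is feasible and satisfies the $Nn$ identical voters. It costs $q$ for the Binary Criterion, and at most $qn$ for the Distance Criterion. The wishes of the last voter are also satisfiable, by scheduling the red tasks first.

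Conversely, take a feasible schedule of cost $z$. If the identical voters are not satisfied, then $z\ge Nn$, and we return any cover. Otherwise, for each $c$, the interval $I_c\setminus R_c$ has
$$M(m_1+\dots+m_c)+\Lambda-1$$
slots. It contains the rigid tasks and the copies of the sets containing $1,\dots,c-1$. Some copy of a set containing $c$ must therefore be in $R_c$, and all the red tasks of this set come after $Y$. These sets form a cover, each red element of which is late by at least $n/2$ for the last voter.

In both cases, the cover has at most $z$ red elements for the Binary Criterion, and at most $2z/n$ for the Distance Criterion. This proves the first claim. The second one follows from the hardness recalled in Section 1.2, since $n=O(m^2)$ on those instances. ∎

**Proposition 6.** *Assume Conjecture DvR, and fix $\varepsilon>0$. With an imposed precedence graph and a single voter:*

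1. *the Binary and the Distance Criterion have no $n^{1/4-\varepsilon}$-approximation, even if the voter only gives due dates;*
2. *problem $\Sigma U$-GRAPH has no $n^{1/7-\varepsilon}$-approximation.*

*Proof.* Take a hypergraph as in Lemma 1, with $\eta<\varepsilon$. As in [13, 16], we use one task per edge and one task per vertex, each edge preceding its vertices.

In the dense case, fix $q$ vertices and $k$ edges contained in them. Let $S_1$ list the other $m-k$ edges, and then the other $N-q$ vertices. Let $S_2$ list the $k$ edges, and then the $q$ vertices. The sequence $(S_1,S_2)$ respects the precedence constraints.

*Part 1.* Add $B=N+m$ independent tasks, so that $n=2B\le4N^2$. Let $D=N+m-k$. The vertices are due at $D$, the $i$-th additional task at $D+i$, and the edges at $n$. These due dates can all be met if the graph is ignored.

In the dense case, schedule $S_1$, then the additional tasks in order, then $S_2$. Only the $q$ fixed vertices can be late. The two criteria are at most $q$ and $qn$, respectively.

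In the sparse case, take a feasible schedule and an integer $t$ with $D\le t<D+B$. Let $Y$ be the set of vertices not completed by $t$. Let $w$ be the number of additional tasks due by $t$ and not completed by $t$. Every edge not contained in $Y$ is completed by $t$, so
$$t\ge(N-|Y|)+(m-m(Y))+(t-D-w).$$
This gives $|Y|+m(Y)+w\ge k$, and by sparsity $|Y|+w\ge k/2$. At least $k/2$ tasks are thus late. Counting tardiness slot by slot, as in [11], the Distance Criterion is at least $Bk/2=nk/4$.

For both criteria, the gap is at least $k/(4q)=\Omega(N^{1/2-2\eta})$. It exceeds $n^{1/4-\varepsilon}$ for large $N$.

*Part 2.* Take $m-k$ independent tasks, and $L=\lceil m/q\rceil$ copies of the edge and vertex tasks. Each copy entirely precedes the next one. We have $n=O(N^{7/2})$. The voter lists the independent tasks first and then, for each copy, its vertices followed by its edges.

In the dense case, schedule each copy as $(S_1,S_2)$, each of the four groups being in the voter's order, and put the independent tasks last. Measure time from the date at which the voter starts a given copy. Its first $m-k$ edges are completed by time 0. The $i$-th vertex of $S_1$ is completed at time $i$, and the $i$-th edge of $S_2$ by time $N+i$. All these tasks are on time, so the cost is at most $m+Lq\le3m$.

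In the sparse case, let $Y$ be the set of late vertices of a copy in a feasible schedule. If this copy has a vertex on time, consider the last one. By its completion, the earlier copies, $N-|Y|$ vertices and $m-m(Y)$ edges are all completed. Its due date then gives
$$(N-|Y|)+(m-m(Y))\le(m-k)+N.$$
So $|Y|+m(Y)\ge k$, and $|Y|\ge k/2$. This also holds if all the vertices are late. The cost is at least $Lk/2\ge mk/(2q)$. The gap is at least $k/(6q)$, which exceeds $n^{1/7-\varepsilon}$ for large $N$. ∎

## 4 Conclusion

With an arbitrary imposed precedence graph, the Binary and the Distance Criterion reduce to Red-Blue Set Cover at a polylogarithmic loss, and Red-Blue Set Cover reduces back to them. With due dates only, the best exponent for a randomized approximation is $1/4$, assuming Conjecture DvR. The algorithms also apply to classical one machine problems, with no extra speed.

Problem $\Sigma U$-INFERRED is strongly NP-hard, but it has an $O(\log^2n)$-approximation. Under the conjecture, $\Sigma U$-GRAPH requires a polynomial ratio. For the number of late tasks, it is thus worth asking the voters for schedules that respect the constraints.

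Three gaps remain, the lower bounds being conditional in each case. With Interval Preferences, the exponent lies between $1/4$ and $1/3$, as it does for Red-Blue Set Cover. For $\Sigma U$-GRAPH, it lies between $1/7$ and $1/4$. For $\Sigma U$-INFERRED, the ratio lies between $\Omega(\log n)$ and $O(\log^2n)$. Finally, our lower bounds for the Distance Criterion use Interval Preferences, and do not apply to total deviation or total tardiness with Order Preferences.
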